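\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\KK}{\mathcal K}
\newcommand{\Sh}{\mathcal S}
\newcommand{\Kal}[1]{(\mathrm K_{#1})}
\newcommand{\Fat}[1]{(\mathrm F_{#1})}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Kalman rank condition modulo the pressure for coupled Stokes systems with arbitrary control directions}
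\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the null-controllability of $n$ Stokes systems in a smooth bounded domain of $\R^N$, $N\geq2$, coupled through a positive-definite viscosity matrix and a zero-order matrix. Each control is a scalar function, and it may push each fluid in a different direction. The matrices and the directions are independent of space and analytic in time. The controls act on measurable space-time sets, which may differ but must be simultaneously active on a set of times of positive measure. We introduce a Kalman rank condition taken modulo pressure gradients. When it holds at one frequency, we prove that null-controllability is equivalent to a Fattorini test at finitely many eigenvalues, and that bounded controls suffice. For time-independent control sets the cost is then at most $Ce^{C/T}$, which is sharp if these sets all avoid some ball. This extends a theorem of Le Balc'h and de Teresa, in which the coefficients are constant and every control has $N$ free components. The main tool is a new spectral estimate for the Stokes operator, in which the observed combination of components depends on the eigenvalue.
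\end{abstract}

\section{Introduction}

When a parabolic system has fewer controls than equations, one looks for an algebraic test telling whether the couplings carry the action of the controls to all the unknowns. For heat equations with constant couplings, the answer is a Kalman rank condition at each eigenvalue of the Laplacian, see \cite{AKBDGB09} and \cite{LZ19}. It was recently extended to measurable space-time sets in \cite{CLB26}, and a sufficient condition for time-dependent matrices was given in \cite{ALL26}. For fluids, incompressibility is one more coupling. A single Stokes system is null-controllable with $N-1$ scalar controls \cite{CG09}. The cost $Ce^{C/T}$ was obtained with $N$ controls in \cite{CSL16}, through a spectral estimate later extended to measurable sets in \cite{CSSZ20}. Coupled Stokes systems with diagonal viscosity and controls having $N-1$ components were treated in \cite{TdTWZ23} and \cite{TdTWZ24}. Le Balc'h and de Teresa \cite{LBdT25} then proved the Kalman criterion, with cost $Ce^{C/T}$, for any constant positive-definite viscosity matrix and controls with $N$ components on measurable subsets of the domain. They asked for a spectral estimate with $N-1$ components, which was given by Chaves-Silva, Ferreira-Silva and Souza \cite{CFS25}. In these criteria each control is a vector field, of which every fluid receives a scalar multiple, so that the two kinds of coupling can be used one after the other. Our purpose is to treat controls without this product structure.

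Let $\Omega\subset\R^N$, $N\geq2$, be a bounded connected open set with $C^\infty$ boundary, and let $0<T\leq T_0$. For $1\leq i\leq n$ we consider
\begin{equation}\label{eq:system}
\left\{\begin{array}{ll}
\partial_t y^{(i)}-\sum_{l=1}^n d_{i,l}(t)\Delta y^{(l)}+\nabla p^{(i)}+\sum_{l=1}^n q_{i,l}(t)y^{(l)}\\[2pt]
\qquad=\sum_{j=1}^m B_j^{(i)}(t)\,v_j1_{\OO_j}&\text{in }(0,T)\times\Omega,\\[2pt]
\nabla\cdot y^{(i)}=0&\text{in }(0,T)\times\Omega,\\
y^{(i)}=0&\text{on }(0,T)\times\partial\Omega,\\
y^{(i)}(0,\cdot)=y_0^{(i)}&\text{in }\Omega.
\end{array}\right.
\end{equation}
The control $v_j$ is \emph{scalar}, and it acts on the fluid $i$ in the direction $B_j^{(i)}(t)\in\R^N$. Let $B_j(t)\in\R^{n\times N}$ be the matrix with rows $B_j^{(i)}(t)$. Throughout the paper, $D=(d_{i,l})$, $Q=(q_{i,l})$ and $B_1,\dots,B_m$ are real-analytic near $[0,T_0]$, and for some $c_D>0$,
\begin{equation}\label{eq:D}
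\langle D(t)a,a\rangle\geq c_D|a|^2\qquad\forall a\in\R^n,\ \forall t\in[0,T_0].
\end{equation}
The sets $\OO_j\subset(0,T)\times\Omega$ are measurable, with sections $\OO_j(t)\subset\Omega$. We call them \emph{admissible} if, for some $\rho>0$, the set
\[
E_\rho:=\{t\in(0,T)\ ;\ |\OO_j(t)|\geq\rho\ \text{ for }1\leq j\leq m\}
\]
has positive measure. One common set of positive measure is admissible. So are the cylinders $(0,T)\times\omega_j$ with $|\omega_j|>0$, for which $|E_\rho|=T$ when $\rho=\min_j|\omega_j|$.

Let $\HH$ be the closure in $L^2(\Omega)^N$ of the divergence-free test fields, $\mathbb P$ the orthogonal projector onto $\HH$, and $\A=-\mathbb P\Delta$ the Stokes operator, with domain $\HH\cap[H^2\cap H^1_0(\Omega)]^N$. We regard $y\in\HH^n$ as a field of $n\times N$ matrices, on whose rows $\A$ and $\mathbb P$ act. Then \eqref{eq:system} reads
\begin{equation}\label{eq:abstract}
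y'+D(t)\A y+Q(t)y=\mathbb P\sum_{j=1}^mB_j(t)v_j1_{\OO_j},\qquad y(0)=y_0.
\end{equation}
We write $X:Y=\sum_{i,l}X_{i,l}Y_{i,l}$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

For $\gamma\in\R$ we define, as in the finite-dimensional theory \cite{SM67},
\[
B_{j,k}(t,\gamma):=(\partial_t+\gamma D+Q)^kB_j(t),\qquad
V(t,\gamma):=\operatorname{span}\{B_{j,k}(t,\gamma)\ ;\ 1\leq j\leq m,\ k\geq0\},
\]
and $V_\gamma:=V(0,\gamma)$. The \emph{Kalman condition modulo the pressure} is
\begin{equation}\tag{$\mathrm K_\gamma$}
\exists\,\xi\in\R^N\setminus\{0\},\qquad V_\gamma+\{a\xi^\top\ ;\ a\in\R^n\}=\R^{n\times N}.
\end{equation}
The matrices $a\xi^\top$ are the amplitudes of pressure gradients with wave vector $\xi$. If $\mathbb P_\xi$ is the orthogonal projector onto $\xi^\perp$ and the coefficients are constant, $\Kal\gamma$ says that for some $\xi\neq0$,
\[
\operatorname{rank}\{(\gamma D+Q)^kB_j\mathbb P_\xi\ ;\ 1\leq j\leq m,\ 0\leq k\leq n-1\}=n(N-1).
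\]
For an eigenvalue $\gamma$ of $\A$, we also use the following test of Fattorini type \cite{Fat66}:
\begin{equation}\tag{$\mathrm F_\gamma$}
\big(\Phi\in\ker(\A-\gamma)^n\ \text{ and }\ X:\Phi=0\text{ in }\Omega\ \ \forall X\in V_\gamma\big)\ \Longrightarrow\ \Phi=0.
\end{equation}

\begin{definition}
We say that \eqref{eq:abstract} is null-controllable at time $T$ if every $y_0\in\HH^n$ can be steered to $y(T)=0$ by controls $v_j\in L^2(\OO_j)$.
\end{definition}

We can now state our main result.

\begin{theorem}\label{th:main}
Assume that $\Kal\gamma$ holds for at least one $\gamma\in\R$. Then the set $\Sigma$ of eigenvalues $\gamma$ of $\A$ at which $\Kal\gamma$ fails is finite. For any $T\in(0,T_0]$ and any admissible sets, \eqref{eq:abstract} is null-controllable at time $T$ if and only if
\begin{equation}\label{eq:test}
\Fat\gamma\ \text{ holds for every }\gamma\in\Sigma.
\end{equation}
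In that case, for every $\rho>0$ there exists $C>0$, depending only on $\Omega$, $T_0$, $D$, $Q$, $(B_j)$ and $\rho$, such that, whenever $|E_\rho|>0$, every $y_0\in\HH^n$ is steered to $0$ by controls satisfying
\begin{equation}\label{eq:cost}
\max_{1\leq j\leq m}\|v_j\|_{L^\infty(\OO_j)}\leq Ce^{C/|E_\rho|}\|y_0\|.
\end{equation}
\end{theorem}

For controls with a product structure, the assumption of the theorem is itself necessary, and the criterion becomes a pure rank condition.

\begin{corollary}\label{cor:product}
Let $H\subset\R^N$ be a subspace with $\dim H\geq N-1$, and let $R(t)=(r_{i,j}(t))\in\R^{n\times m}$ be analytic near $[0,T_0]$. Replace the right-hand side of \eqref{eq:system} by $\sum_jr_{i,j}(t)v^{(j)}1_{\OO_j}$, with $H$-valued controls $v^{(j)}$ and admissible sets. This system is null-controllable at time $T$ if and only if, for every eigenvalue $\gamma$ of $\A$, the columns of the matrices $(\partial_t+\gamma D+Q)^kR|_{t=0}$, $k\geq0$, span $\R^n$. The bound \eqref{eq:cost} then holds.
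\end{corollary}

For cylinders, \eqref{eq:cost} gives the cost $Ce^{C/T}$. This order cannot be improved in general.

\begin{proposition}\label{prop:lower}
Let $\mathcal B\subset\Omega$ be an open ball. There exist $c,T_1>0$ and $y_0\in\HH^n\setminus\{0\}$ such that, if $T\leq T_1$ and no $\OO_j$ meets $(0,T)\times\mathcal B$, all controls steering $y_0$ to $0$ satisfy $\sum_j\|v_j\|_{L^2(\OO_j)}\geq ce^{c/T}\|y_0\|$.
\end{proposition}

Let us compare these statements with earlier work.
\begin{enumerate}
\item The main theorem of \cite{LBdT25} follows from Corollary \ref{cor:product} with constant coefficients, $H=\R^N$ and $\OO_j=(0,T)\times\omega_j$. The same case with $\dim H=N-1$ follows by inserting the spectral estimate of \cite{CFS25} in the proof of \cite{LBdT25}, and we do not claim it as new.
\item The principal novelty is that the matrices $B_j$ are arbitrary. To our knowledge, Theorem \ref{th:main} is new even for constant coefficients and an open control set. The space $V_\gamma$ may vary with $\gamma$ and may contain no matrix of rank one. In the latter case the observation and its time derivatives isolate no component of any combination of the fluids, so the estimates of \cite{CSL16,CSSZ20,CFS25} do not apply.
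\item The coefficients may depend on time, the controls are bounded, and each has its own space-time set. The cost depends on these sets only through $\rho$ and $|E_\rho|$. In these respects the closest results are those of \cite{ALL26} and \cite{CLB26}, which concern heat equations.
\item For all $n$, $N$, $D$, $Q$ and $\Omega$ as above, \emph{one} scalar control with suitable time-dependent directions is enough, see Case 4 below. For a single fluid, Roy and Takahashi \cite[Proposition 3.1]{RT26} already used one scalar control with a moving direction $x-c(t)$. Their controls are regular and supported in an open set, and their cost is $Ce^{C/T^3}$.
\item If $\Kal\gamma$ fails for every $\gamma$, we only prove that the tests $\Fat\gamma$ are necessary. This happens for one three-dimensional fluid forced along a fixed direction, where the outcome of the tests depends on the domain \cite{LZ96}.
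\end{enumerate}

The necessity of \eqref{eq:test} is elementary. Sufficiency rests on a new spectral estimate, Theorem \ref{th:spectral}. The difficulty is that linear combinations of components of Stokes eigenfunctions are not orthogonal, so one cannot argue mode by mode as in \cite{LZ19,LBdT25}. We first recover a sum of eigenfunctions from its observation on the whole of $\Omega$ along the wave flow, with a polynomial loss. We then pass from a measurable set to $\Omega$, with a remainder smaller than any power of the frequency. As in \cite{CG09}, the pressure is removed by applying the Laplacian. As in \cite{CSL16,CFS25}, a Carleman estimate with boundary terms is combined with a semiclassical localization.

Section \ref{sec:nec} contains the algebraic part, the proof of necessity and some examples. Section \ref{sec:suf} contains the spectral estimate, the proof of sufficiency and the two bounds on the cost.

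\section{The rank condition and necessity of the Fattorini test}\label{sec:nec}

The adjoint of \eqref{eq:abstract} is the backward equation
\begin{equation}\label{eq:adjoint}
\varphi'=D(t)^\top\A\varphi+Q(t)^\top\varphi,\qquad\varphi(T)\in\HH^n.
\end{equation}
Solutions of \eqref{eq:abstract} and \eqref{eq:adjoint} are related by
\begin{equation}\label{eq:duality}
\langle y(T),\varphi(T)\rangle-\langle y_0,\varphi(0)\rangle=\sum_{j=1}^m\int_{\OO_j}v_j\,(B_j:\varphi)\,dx\,dt.
\end{equation}

\begin{lemma}\label{lem:F}
Let $\gamma$ be an eigenvalue of $\A$. If $\Fat\gamma$ fails, then \eqref{eq:abstract} is not null-controllable, whatever $T$ and the sets $\OO_j$. If $\Fat\gamma$ holds, there exist $k_\gamma$ and $C_\gamma$ such that
\begin{equation}\label{eq:Fquant}
\|\Phi\|\leq C_\gamma\sum_{j=1}^m\sum_{k\leq k_\gamma}\|B_{j,k}(t,\gamma):\Phi\|\qquad\forall t\in[0,T_0],\ \forall\Phi\in\ker(\A-\gamma)^n.
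\end{equation}
\end{lemma}

\begin{proof}
Let $U(t)$ solve $U'=(\gamma D+Q)^\top U$, $U(0)=I_n$. For $X\in\R^{n\times N}$, induction on $k$ gives
\begin{equation}\label{eq:derivative}
\frac{d^k}{dt^k}\big(B_j(t):U(t)X\big)=B_{j,k}(t,\gamma):U(t)X.
\end{equation}
An analytic function vanishes identically as soon as all its derivatives vanish at one point. Hence $V(t,\gamma)^\perp=U(t)V_\gamma^\perp$ for every $t$.

If $\Phi\neq0$ violates $\Fat\gamma$, then $\varphi(t)=U(t)\Phi$ solves \eqref{eq:adjoint} and $B_j:\varphi\equiv0$ for all $j$. By \eqref{eq:duality}, the datum $y_0=\Phi$ cannot be steered to $0$.

Suppose that $\Fat\gamma$ holds. Left multiplication by $U(t)$ is a bijection of the finite-dimensional space $\ker(\A-\gamma)^n$. So, for each $t$, the maps $\Phi\mapsto B_{j,k}(t,\gamma):\Phi$ have trivial common kernel. Finitely many of them already have this property, and they keep it for nearby times. Compactness of $[0,T_0]$ gives \eqref{eq:Fquant}.
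\end{proof}

Next we turn the rank condition into a polynomial identity. Let $\mathcal R$ be the ring of polynomials in $(\gamma,\xi)\in\R\times\R^N$ whose coefficients are real-analytic functions of $t$ near $[0,T_0]$. We denote by $\FF$ the unitary Fourier transform on $\R^N$, applied to functions on $\Omega$ extended by zero.

\begin{proposition}\label{prop:algebra}
Assume $\Kal{\gamma_*}$ for some $\gamma_*\in\R$.
\begin{enumerate}
\item[(i)] The condition $\Kal\gamma$ holds for all but finitely many $\gamma\in\R$.
\item[(ii)] There exist a real polynomial $P(\gamma,\xi)$, independent of $t$ and with $P(\gamma_*,\cdot)\not\equiv0$, an integer $k_0$ and matrices $G_{j,k}\in\mathcal R^{n\times N}$ such that, for all $(t,\gamma,\xi)$ and all $X\in\mathbb C^{n\times N}$ with $X\xi=0$,
\begin{equation}\label{eq:bezout}
P(\gamma,\xi)X=\sum_{j=1}^m\sum_{k\leq k_0}\big(B_{j,k}(t,\gamma):X\big)\,G_{j,k}(t,\gamma,\xi).
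\end{equation}
\item[(iii)] If $\gamma_*$ is an eigenvalue of $\A$, then $\Fat{\gamma_*}$ holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal M\subset\mathcal R^{n\times N}$ be the $\mathcal R$-module generated by the $B_{j,k}$ and the $a\xi^\top$, $a\in\R^n$. By assumption, some $nN$ of these generators have a determinant $f\in\mathcal R$ that is nonzero at a point $(0,\gamma_*,\xi_*)$. Then $\Kal\gamma$ holds outside the roots of $f(0,\cdot,\xi_*)$, which proves (i).

By Cramer's rule, $f$ belongs to the ideal $\mathcal I=\{g\in\mathcal R\ ;\ g\,\mathcal R^{n\times N}\subset\mathcal M\}$. The operator $\mathcal D=\partial_t+\gamma D+Q$ maps $\mathcal M$ into itself, and $(\partial_tg)Y=\mathcal D(gY)-g\,\mathcal DY$. Therefore $\mathcal I$ is stable under $\partial_t$.

Write $f=\sum_{i=1}^rf_i(t)P_i(\gamma,\xi)$, with linearly independent analytic functions $f_i$ and real polynomials $P_i$. By analyticity, the vectors $F_k(t)=(f_i^{(k)}(t))_{i\leq r}$, $k\geq0$, span $\R^r$ for each $t$. By compactness, there is $k_1$ such that $J(t)=\sum_{k\leq k_1}F_k(t)F_k(t)^\top$ is invertible on $[0,T_0]$. Since
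\[
(P_i)_{i\leq r}=J^{-1}\sum_{k\leq k_1}F_k\,\partial_t^kf,
\]
every $P_i$ lies in $\mathcal I$. Let $P$ be one of them that is nonzero at $(\gamma_*,\xi_*)$. For each matrix $Y$ of the canonical basis of $\R^{n\times N}$, express $PY$ in terms of the generators and pair the result with $X$. Since $a\xi^\top:X=0$, this gives \eqref{eq:bezout}.

Finally, let $\Phi$ satisfy the hypothesis of $\Fat{\gamma_*}$. Its extension by zero has divergence-free rows, so $(\FF\Phi)(\xi)\,\xi=0$. Taking $t=0$ and $X=\FF\Phi(\xi)$ in \eqref{eq:bezout} gives $P(\gamma_*,\cdot)\FF\Phi=0$, whence $\Phi=0$.
\end{proof}

This proves that $\Sigma$ is finite and that \eqref{eq:test} is necessary. It also shows that \eqref{eq:test} implies $\Fat\gamma$ at \emph{every} eigenvalue. Before turning to sufficiency, we apply Theorem \ref{th:main} in four situations.

\medskip
\textbf{Examples.}

\smallskip\noindent\textbf{Case 1}: product controls. In the setting of Corollary \ref{cor:product}, decomposing $v^{(j)}$ in a basis $(h_l)$ of $H$ gives scalar controls with matrices $R_j(t)h_l^\top$, where $R_j$ is the $j$th column of $R$. Thus $V_\gamma=Z_\gamma\otimes H$, where $Z_\gamma\subset\R^n$ is the span in the statement. If $Z_\gamma=\R^n$, then $\Kal\gamma$ holds with any $\xi\neq0$ such that $H+\R\xi=\R^N$. If $0\neq a\perp Z_\gamma$ and $0\neq\phi\in\ker(\A-\gamma)$, then $a\phi^\top$ violates $\Fat\gamma$. The corollary follows from Theorem \ref{th:main} and Lemma \ref{lem:F}.

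\smallskip\noindent\textbf{Case 2}: simultaneous control in different directions. Take $Q=0$, a constant diagonal $D$ with distinct entries, and constant $B_j$. Set $H_i=\operatorname{span}\{B_1^{(i)},\dots,B_m^{(i)}\}$. For $\gamma\neq0$, Lagrange interpolation shows that $V_\gamma$ consists of the matrices whose $i$th row lies in $H_i$ for each $i$. So the system is null-controllable in every domain if $\dim H_i\geq N-1$ for all $i$.

This condition cannot be weakened. If it fails, choose orthonormal coordinates with $e_1,e_2\perp H_i$. In a ball centred at $0$, let $x_1g(|x|)$ be a Dirichlet eigenfunction of the Laplacian. Then $g(|x|)(x_2,-x_1,0,\dots,0)$ is a Stokes eigenfunction orthogonal to $H_i$, and the Fattorini test fails.

\smallskip\noindent\textbf{Case 3}: two plane fluids pushed at right angles. Let $n=N=2$, $m=1$ and $B_1=I_2$, so that the two forces are $v_1e_1$ and $v_1e_2$. Let $D$ and $Q$ be constant and not both multiples of $I_2$. Here $V_\gamma=\operatorname{span}\{I_2,\gamma D+Q\}$, and $\Kal\gamma$ means that some nonzero vector is not an eigenvector of $\gamma D+Q$. It fails only if $\gamma D+Q$ is a multiple of $I_2$, so $\Sigma$ has at most one element.

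The system is null-controllable if $\Sigma$ is empty. It is also null-controllable if $\Sigma$ consists of a simple eigenvalue. Indeed, then $\Phi=a\phi^\top$ and $I_2:\Phi=a\cdot\phi$, which does not vanish identically for $a\neq0$, by Proposition \ref{prop:algebra}(iii) with $n=1$. Note that if $D=I_2$ and $Q$ is the rotation by $\pi/2$, then $V_\gamma$ contains no matrix of rank one.

\smallskip\noindent\textbf{Case 4}: one scalar control for any system. Let $D$ and $Q$ be arbitrary and let $H\subset\R^N$ be a hyperplane. Let $X_0,\dots,X_{r-1}$, with $r=n(N-1)$, be a basis of the space of matrices with rows in $H$. Take $m=1$ and $B_1(t)=\sum_{k<r}(\beta t)^kX_k/k!$. For $k<r$, the matrix $B_{1,k}(0,\gamma)$ has its rows in $H$ and equals $\beta^kX_k$ plus terms of lower degree in $\beta$. The determinant of these $r$ matrices in the basis $(X_k)$ is thus a monic polynomial in $\beta$. For all $\beta$ outside a countable set, $\Kal\gamma$ holds at every eigenvalue and the system is null-controllable. For $n=1$ and $N=3$, one can also take $B_1(t)=(\cos t,\sin t,0)$.

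\section{Sufficiency and optimal cost}\label{sec:suf}

From now on, except in Section \ref{sec:lower}, we assume that $\Kal\gamma$ holds for some $\gamma$ and that $\Fat\gamma$ holds at every eigenvalue. Constants may depend on $\Omega$, $T_0$ and the coefficients, but never on $t$ or on the frequency $\lambda\geq1$.

\subsection{Well-posedness and dissipation}

Let $(\phi_p)_{p\geq1}$ be an orthonormal basis of $\HH$ made of eigenfunctions of $\A$. We write $-\Delta\phi_p+\nabla\pi_p=\gamma_p\phi_p$, where $\gamma_p>0$ and $\pi_p$ has mean zero. Taking the divergence and then the Laplacian gives
\begin{equation}\label{eq:helm}
\Delta\pi_p=0,\qquad(\Delta+\gamma_p)\Delta\phi_p=0.
\end{equation}
For smooth $(w,\pi)$ with $w=0$ on $\partial\Omega$, and for $k\geq0$, one has \cite[Chapter I, Proposition 2.2]{Tem77}
\begin{equation}\label{eq:stokes}
\|w\|_{H^{k+2}}+\|\nabla\pi\|_{H^k}\leq C_k\big(\|-\Delta w+\nabla\pi\|_{H^k}+\|\nabla\cdot w\|_{H^{k+1}}\big).
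\end{equation}
This estimate and a min-max comparison with the Dirichlet Laplacian give
\begin{equation}\label{eq:poly}
\|\phi_p\|_{H^{k+2}}+\|\pi_p\|_{H^{k+1}}\leq C_k\lambda^{k+2}\ \text{ if }\gamma_p\leq\lambda^2,\qquad\#\{p\ ;\ \gamma_p\leq\lambda^2\}\leq C\lambda^N.
\end{equation}
Let $\PP_\lambda:=(\operatorname{span}\{\phi_p\ ;\ \gamma_p\leq\lambda^2\})^n$, and let $\Pi_\lambda$ be the orthogonal projector onto $\PP_\lambda$.

In the basis $(\phi_p)$, equations \eqref{eq:abstract} and \eqref{eq:adjoint} split into ordinary differential systems. By \eqref{eq:D} and the usual energy estimate, they have unique solutions in $C([0,T];\HH^n)$, and \eqref{eq:duality} holds. The projectors $\Pi_\lambda$ preserve \eqref{eq:adjoint}. A solution of \eqref{eq:adjoint} with values in some $\PP_\lambda$ extends to $[0,T_0]$ and satisfies
\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\|\varphi\|^2\geq c_D\|\A^{1/2}\varphi\|^2-q_0\|\varphi\|^2,\qquad q_0:=\max_{[0,T_0]}|Q|.
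\end{equation}

\subsection{A spectral estimate}

For a polynomial $b(\gamma)=\sum_lb_l\gamma^l$ with coefficients in $\R^{n\times N}$, and for $u\in\PP_\lambda$, we define the scalar function $b(\A):u=\sum_lb_l:\A^lu$.

\begin{theorem}\label{th:spectral}
Under the assumptions of this section, there is an integer $k_*$ with the following property. For every $\rho>0$ there exists $C>0$ such that, for all $t\in[0,T_0]$, $\lambda\geq1$, $u\in\PP_\lambda$ and all measurable $\omega_j\subset\Omega$ with $|\omega_j|\geq\rho$,
\[
\|u\|\leq e^{C\lambda}\sum_{j=1}^m\sum_{k\leq k_*}\|B_{j,k}(t,\A):u\|_{L^1(\omega_j)}.
\]
\end{theorem}

The theorem follows from Propositions \ref{prop:global} and \ref{prop:local} below.

\subsubsection*{Observation from the whole domain}

With $P$ given by Proposition \ref{prop:algebra}, we set
\[
\mathsf P(\sigma,\xi):=P(\sigma^2,\xi),\qquad\widetilde{\mathsf P}(\sigma,\xi):=\sum_\alpha|\partial_\xi^\alpha\mathsf P(\sigma,\xi)|.
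\]
The second function is H\"ormander's weight \cite[Chapter X]{Hor83}, taken in $\xi$ only. On cones it also controls the derivatives in $\sigma$.

\begin{lemma}\label{lem:weight}
For every $\Lambda\geq1$ there exist $\mu_0\geq1$ and $C_\Lambda$ such that
\[
1+\sum_{i\geq0}|\partial_\sigma^i\mathsf P(\sigma,\xi)|\leq C_\Lambda\widetilde{\mathsf P}(\sigma,\xi)\qquad\text{for }\sigma\geq\mu_0,\ |\xi|\leq\Lambda\sigma.
\]
\end{lemma}

\begin{proof}
We claim that every real polynomial $q(\sigma,\xi)$ satisfies
\begin{equation}\label{eq:curve}
|\partial_\sigma q|\leq|q|+(\Lambda+1)|\nabla_\xi q|\qquad\text{for $\sigma$ large and }|\xi|\leq\Lambda\sigma.
\end{equation}
Otherwise, the points of the cone where the inequality fails form a semialgebraic set whose projection on the $\sigma$-axis contains a half-line. This set then contains the graph of a semialgebraic map $\sigma\mapsto\xi(\sigma)$ defined on a half-line. For large $\sigma$, both $\xi(\sigma)$ and $h(\sigma)=q(\sigma,\xi(\sigma))$ are given by convergent Puiseux series, which can be differentiated term by term (see \cite[Appendix A]{Hor83} for these facts). Since $|\xi(\sigma)|\leq\Lambda\sigma$, we get $|\xi'|\leq\Lambda+1$ for large $\sigma$, and also $|h'|\leq|h|$. The identity $\partial_\sigma q=h'-\xi'\cdot\nabla_\xi q$ gives a contradiction.

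Apply \eqref{eq:curve} to the finitely many derivatives of $\mathsf P$. Induction on $i$ yields $|\partial_\sigma^i\partial_\xi^\alpha\mathsf P|\leq C_\Lambda\widetilde{\mathsf P}$ for all $i$ and $\alpha$. One of these derivatives is a nonzero constant, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:global}
There exist $k_*$, $s_0$, $M_0$ and $C$ such that, for all $t\in[0,T_0]$, $\lambda\geq1$ and $u\in\PP_\lambda$,
\[
\|u\|\leq C\lambda^{M_0}\mathcal J(u),\qquad
\mathcal J(u)^2:=\sum_{j=1}^m\sum_{k\leq k_*}\int_{-s_0}^{s_0}\|B_{j,k}(t,\A):\cos(s\sqrt\A)u\|^2\,ds.
\]
\end{proposition}

\begin{proof}
We shall choose $\Lambda\geq1$, then $k_*\geq k_0$, and finally $s_0\geq1$. Constants denoted by $C_\Lambda$ do not depend on $s_0$.

\emph{Step 1: spectral windows.} Write $u=\sum_\gamma u_\gamma$ with $u_\gamma\in\ker(\A-\gamma)^n$. For a function $g$ on $\R$, set
\[
g[u]:=\big(g(\sqrt\A)+g(-\sqrt\A)\big)u.
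\]
If $|g|\leq h$, then $\|g[u]\|\leq\|h[u]\|$. If $g$ is a Schwartz function and $\hat g(s)=\int e^{-is\sigma}g(\sigma)d\sigma$ is supported in $[-s_0,s_0]$, then $g[u]=\pi^{-1}\int\hat g(s)\cos(s\sqrt\A)u\,ds$. Hence
\begin{equation}\label{eq:window}
\|B_{j,k}(t,\A):g[u]\|\leq\|g\|_{L^2(\R)}\,\mathcal J(u)\qquad(k\leq k_*).
\end{equation}
Fix a Schwartz function $\chi\geq0$ with $\chi(0)=1$ and $\operatorname{supp}\hat\chi\subset[-1,1]$. Let $d\geq1$ bound the degree of $\mathsf P$. For $\mu\in\R$, put
\[
g_\mu(\sigma)=\chi(s_0(\sigma-\mu)),\qquad w_\mu=g_\mu[u],\qquad w_\mu^*=\big((1+s_0|\sigma-\mu|)^dg_\mu\big)[u].
\]

\emph{Step 2: one high window.} Let $\mu\geq\mu_0$, with $\mu_0$ given by Lemma \ref{lem:weight}, and consider
\[
Z(\xi)=\sum_\gamma\sum_\pm g_\mu(\pm\sqrt\gamma)\,\mathsf P(\pm\sqrt\gamma,\xi)\,\FF u_\gamma(\xi).
\]
Since $(\FF u_\gamma)(\xi)\,\xi=0$, we can use \eqref{eq:bezout}. Writing $G_{j,k}=\sum_lG_{j,k,l}(t,\xi)\gamma^l$, we get
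\[
Z=\sum_{j,k,l}G_{j,k,l}(t,\xi)\,\FF\big(B_{j,k}(t,\A):(\sigma^{2l}g_\mu)[u]\big).
\]
By \eqref{eq:window}, $\|Z\|_{L^2(|\xi|\leq\Lambda\mu)}\leq C_\Lambda\mu^{M_1}\mathcal J(u)$, where $M_1$ depends only on the degrees of the $G_{j,k}$. On the other hand, Taylor's formula in $\sigma$ gives
\[
Z=\mathsf P(\mu,\xi)\FF w_\mu+\sum_{i=1}^d\frac1{i!}\,\partial_\sigma^i\mathsf P(\mu,\xi)\,\FF\big(((\sigma-\mu)^ig_\mu)[u]\big),
\]
and $\|((\sigma-\mu)^ig_\mu)[u]\|\leq s_0^{-1}\|w_\mu^*\|$ for $1\leq i\leq d$. Dividing by $\widetilde{\mathsf P}$ and using Lemma \ref{lem:weight}, we obtain
\begin{equation}\label{eq:ratio}
\Big\|\frac{\mathsf P(\mu,\cdot)}{\widetilde{\mathsf P}(\mu,\cdot)}\FF w_\mu\Big\|_{L^2(|\xi|\leq\Lambda\mu)}\leq C_\Lambda\mu^{M_1}\mathcal J(u)+\frac{C_\Lambda}{s_0}\|w_\mu^*\|.
\end{equation}
Since $w_\mu$ vanishes on $\partial\Omega$ and $|\sigma|\leq\mu(1+s_0|\sigma-\mu|)$, we also have
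\begin{equation}\label{eq:tail}
\|\FF w_\mu\|_{L^2(|\xi|>\Lambda\mu)}\leq(\Lambda\mu)^{-1}\|\A^{1/2}w_\mu\|\leq\Lambda^{-1}\|w_\mu^*\|.
\end{equation}

By equivalence of norms on polynomials of degree at most $d$, on any unit cube the maximum of $\widetilde{\mathsf P}(\mu,\cdot)$ is at most $C(d,N)$ times that of $|\mathsf P(\mu,\cdot)|$. This also bounds the gradient, so $|\mathsf P(\mu,\cdot)|$ exceeds half its maximum on a fixed fraction of the cube. There is thus $c=c(d,N)>0$ such that
\[
\mathcal G_\mu=\{\xi\ ;\ |\mathsf P(\mu,\xi)|\geq c\,\widetilde{\mathsf P}(\mu,\xi)\}
\]
meets every unit cube in a set of measure at least $c$. For such a set, the Logvinenko--Sereda theorem \cite{Kov01} states that $\|w\|\leq C_*\|\FF w\|_{L^2(\mathcal G_\mu)}$ for all $w\in L^2(\Omega)$, with $C_*$ depending only on $\Omega$ and $c$. Together with \eqref{eq:ratio} and \eqref{eq:tail}, this gives
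\begin{equation}\label{eq:onewindow}
\|w_\mu\|\leq C_\Lambda\mu^{M_1}\mathcal J(u)+\Big(\frac{C_*}\Lambda+\frac{C_\Lambda}{s_0}\Big)\|w_\mu^*\|.
\end{equation}

\emph{Step 3: summation.} Let $u^\sharp=\sum_{\gamma\geq\mu_0^2}u_\gamma$. By orthogonality, and since $\chi\geq0$,
\[
\int_{\mu_0}^{\mu_0+\lambda}\|w_\mu\|^2d\mu\geq\frac{\|u^\sharp\|^2}{s_0}\int_{-1}^0\chi^2,\qquad\int_\R\|w_\mu^*\|^2d\mu\leq\frac{C(\chi,d)}{s_0}\|u\|^2.
\]
We take the $L^2(\mu_0,\mu_0+\lambda)$ norm in \eqref{eq:onewindow} and fix $\Lambda$ large enough. This fixes $\mu_0$ and gives
\begin{equation}\label{eq:high}
\|u^\sharp\|\leq C(s_0)\lambda^{M_1+1}\mathcal J(u)+\Big(\frac14+\frac C{s_0}\Big)\|u\|.
\end{equation}

\emph{Step 4: the remaining eigenvalues.} Choose $k_*\geq k_0$ with $k_*\geq k_\gamma$ for the finitely many eigenvalues $\gamma<\mu_0^2$. Fix one of them and let $\mu=\sqrt\gamma$, so that $g_\mu(\mu)=1$. The points $\sigma=\pm\sqrt{\gamma_p}$ other than $\mu$ stay at a positive distance from $\mu$, so $(1+\sigma^2)^{k_*}g_\mu(\sigma)\leq C/s_0$ at these points. Hence $\|B_{j,k}(t,\A):(w_\mu-u_\gamma)\|\leq Cs_0^{-1}\|u\|$ for $k\leq k_*$. By \eqref{eq:Fquant} and \eqref{eq:window},
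\[
\|u_\gamma\|\leq C\mathcal J(u)+Cs_0^{-1}\|u\|.
\]
We add these estimates to \eqref{eq:high}, and take $s_0$ large enough to absorb $\|u\|$.
\end{proof}

\subsubsection*{From a measurable set to the whole domain}

We begin with an interior estimate.

\begin{lemma}\label{lem:interior}
Let $\KK\subset\Omega$ be compact and let $\rho,L>0$. There exists $C$ such that, if $f=\sum_{\gamma_p\leq\lambda^2}a_p\cdot\phi_p$ with $a_p\in\R^N$, and if $\omega\subset\Omega$ satisfies $|\omega|\geq\rho$, then
\[
\sum_{k\geq0}(2\lambda^2)^{-k}\|\Delta^kf\|_{C^1(\KK)}\leq e^{C\lambda}\|f\|_{L^1(\omega)}+e^{-L\lambda}\max_p|a_p|.
\]
\end{lemma}

\begin{proof}
We may assume that $\max|a_p|=1$, that $\KK$ is connected and that $|\Omega\setminus\KK|\leq\rho/2$. Cover $\KK$ by finitely many balls centred on $\KK$ whose doubles are relatively compact in $\Omega$. By \eqref{eq:helm}, $\nabla\pi_p$ is harmonic in $x$, and $e^{s\sqrt{\gamma_p}}\Delta\phi_p$ is harmonic in $(s,x)$. Since $\gamma_p\phi_p=\nabla\pi_p-\Delta\phi_p$, interior estimates for harmonic functions and \eqref{eq:poly} give $|\partial^\alpha f|\leq e^{C_0\lambda}C_0^{|\alpha|}|\alpha|!$ on the doubled balls.

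We use the following result \cite[Theorem 4]{AEWZ14}. If $|\partial^\alpha f|\leq MC_0^{|\alpha|}|\alpha|!$ on the double of a ball, and $\omega'$ is a subset of the ball with $|\omega'|\geq\rho'>0$, then $|f|\leq CM^{1-\theta}\|f\|_{L^1(\omega')}^\theta$ on the ball. Here $C$ and $\theta\in(0,1)$ depend only on the ball, $C_0$ and $\rho'$.

One ball of the cover contains a part of $\omega$ whose measure is bounded below, and we proceed from there along overlapping balls. The two-constants theorem, applied to each variable in turn, extends the resulting bound to a complex neighbourhood of $\KK$, with a smaller $\theta$. Cauchy's inequalities then give
\[
\sup_\KK|\partial^\alpha f|\leq e^{C_1\lambda}C_1^{|\alpha|}|\alpha|!\,\|f\|_{L^1(\omega)}^\theta .
\]
Moreover, \eqref{eq:helm} and \eqref{eq:poly} give $\|\Delta^kf\|_{C^1(\KK)}\leq\lambda^{2k}e^{C_1\lambda}$. We use the first bound for $k\leq L'\lambda$ and the second for $k>L'\lambda$. The sum is then at most
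\[
e^{C(L')\lambda}\|f\|_{L^1(\omega)}^\theta+2^{1-L'\lambda}e^{C_1\lambda}.
\]
It remains to take $L'$ large and to apply Young's inequality.
\end{proof}

Near the boundary we use the normal coordinates $[0,r_0]\times\partial\Omega$, where $r=\operatorname{dist}(x,\partial\Omega)$. Let $\mathcal L=-\Delta_{\partial\Omega}$, acting on each Cartesian component. The next lemma says that the boundary values of $\Delta u$ have tangential frequency $O(\lambda)$.

\begin{lemma}\label{lem:trace}
There exists $K_0=K_0(\Omega)$ such that, for every $M$, all $\lambda\geq1$ and all $u\in\PP_\lambda$,
\[
\big\|1_{\{\mathcal L>K_0^2\lambda^2\}}(\Delta u|_{\partial\Omega})\big\|_{H^1(\partial\Omega)}\leq C_M\lambda^{-M}\|u\|.
\]
\end{lemma}

\begin{proof}
By the counting bound in \eqref{eq:poly}, it suffices to treat one pair $(\phi,\pi)=(\phi_p,\pi_p)$, uniformly for $\gamma_p\leq\lambda^2$. Set $\|f\|_{k,\lambda}=\sum_{i\leq k}\lambda^{k-i}\|f\|_{H^i(\Omega)}$. For $K\geq1$, let $\mathcal T$ be the class of operators
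\[
\Theta=\zeta(r)\,\vartheta(\lambda^{-2}\mathcal L),
\]
where $\zeta\in C_c^\infty([0,r_0))$, and $\vartheta$ is smooth, supported in $(K^2,\infty)$ and equal to $1$ on $[4K^2,\infty)$. By the spectral theorem for $\mathcal L$,
\begin{equation}\label{eq:bernstein}
\|\Theta f\|\leq C(K\lambda)^{-1}\|\nabla\Theta f\|,\qquad\|\Theta f\|\leq C(K\lambda)^{-2}\|\Theta f\|_{H^2},
\end{equation}
with $C=C(\Omega)$.

Given $\Theta$, choose $\widetilde\Theta\in\mathcal T$ whose two cut-off functions equal $1$ near the supports of $\zeta$ and $\vartheta$. For any differential operator $Y$ of order $k$ with smooth coefficients,
\begin{equation}\label{eq:comm}
\|[\Theta,Y]f\|_{l,\lambda}\leq C\lambda^{-1}\|\widetilde\Theta f\|_{k+l,\lambda}+C_M\lambda^{-M}\|f\|_{k+l,\lambda}.
\end{equation}
Indeed, $(1-\vartheta)(\lambda^{-2}\mathcal L)$ is a semiclassical pseudodifferential operator of order $-\infty$ on $\partial\Omega$, with parameter $1/\lambda$ \cite[Chapter 14]{Zwo12}. So the commutator gains a factor $1/\lambda$, and $[\Theta,Y](1-\widetilde\Theta)=\Theta Y(1-\widetilde\Theta)$ is $O(\lambda^{-\infty})$ because the supports are disjoint.

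Let $\mathcal N(\Theta)=\|\Theta\phi\|_{2,\lambda}+\|\Theta\pi\|_{1,\lambda}$. By \eqref{eq:bernstein} and interpolation, $\mathcal N(\Theta)\leq C(\Omega)(\|\Theta\phi\|_{H^2}+\|\nabla\Theta\pi\|)$. The field $\Theta\phi$ vanishes on $\partial\Omega$, and
\[
-\Delta\Theta\phi+\nabla\Theta\pi=\gamma_p\Theta\phi+[\Theta,\Delta]\phi-[\Theta,\nabla]\pi,\qquad\nabla\cdot\Theta\phi=-[\Theta,\nabla\cdot\,]\phi.
\]
Combining \eqref{eq:stokes}, \eqref{eq:poly}, \eqref{eq:bernstein} and \eqref{eq:comm}, we get
\[
\mathcal N(\Theta)\leq C(\Omega)K^{-2}\mathcal N(\Theta)+C_\Theta\lambda^{-1}\mathcal N(\widetilde\Theta)+O(\lambda^{-\infty}).
\]
Fix $K$ so that the first term on the right can be absorbed. By \eqref{eq:poly}, $\mathcal N(\Theta)=O(\lambda^3)$ for every $\Theta\in\mathcal T$. Induction on the exponent then gives $\mathcal N(\Theta)=O(\lambda^{-\infty})$ for every $\Theta\in\mathcal T$.

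Thus $\Theta\Delta\phi=\Delta\Theta\phi+[\Theta,\Delta]\phi$ is $O(\lambda^{-\infty})$ in $L^2$. It is polynomially bounded in $H^4$, so it is $O(\lambda^{-\infty})$ in $H^2$. Taking $\zeta(0)=1$ and using the trace theorem proves the lemma with $K_0=2K$.
\end{proof}

We shall treat all the frequencies at once, through a Helmholtz equation whose potential is an almost normal operator. The sign of the boundary term on the left of the next estimate is essential.

\begin{lemma}\label{lem:carleman}
There exist $\kappa,K_1\geq1$, depending only on $\Omega$, with the following property. Let $\lambda\geq1$, and let $\Sh$ be an operator on the real space $\ell^2$ such that
\begin{equation}\label{eq:S}
\|\Sh\|\leq2\lambda^2,\qquad|\Sh^*x|^2-|\Sh x|^2\leq\lambda^3|x|^2\quad\forall x\in\ell^2.
\end{equation}
Set $\eta(r)=(e^{\kappa r}-1)/\kappa$. For $\tau\geq K_1\lambda$ and smooth $W:[0,r_0]\times\partial\Omega\to\ell^2$ vanishing near $r=r_0$,
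\[
\frac{\tau^3}4\|e^{\tau\eta}W\|_{L^2(dr\,dS)}^2+\frac{\tau^3}2\|W\|_{L^2(\partial\Omega)}^2\leq\|e^{\tau\eta}(\Delta+\Sh)W\|_{L^2(dr\,dS)}^2+\tau\|\nabla_{\partial\Omega}W\|_{L^2(\partial\Omega)}^2.
\]
\end{lemma}

\begin{proof}
In this proof $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\partial\Omega,dS;\ell^2)$, and primes denote $\partial_r$. The Euclidean metric is $dr^2+g_r$. Let $\mathcal L_r$ be the operator associated with the form $a_r(z)=\int_{\partial\Omega}|\nabla z|_{g_r}^2dS$. Then $\Delta=\partial_r^2-\mathcal L_r$ up to first-order terms. Let $\dot a_r$ be the derivative of the form with respect to $r$, and choose $\kappa$ with $|\dot a_r(z)|\leq(\kappa-1)a_r(z)$.

Put $z=e^{\tau\eta}W$ and $\psi=e^{\kappa r}$. Let $\Sh_1$ and $\Sh_2$ be the symmetric and skew-symmetric parts of $\Sh$, and define
\[
Y_1=z''+\tau^2\psi^2z-\mathcal L_rz+\Sh_1z,\qquad Y_2=-2\tau\psi(z'+\kappa z)+\Sh_2z.
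\]
Then
\begin{equation}\label{eq:split}
|Y_1+Y_2-e^{\tau\eta}(\Delta+\Sh)W|^2\leq C\mathcal Q,\qquad\mathcal Q:=|z'|^2+\tau^2|z|^2+a_r(z).
\end{equation}
The function $\mathcal E=|z'|^2+\tau^2\psi^2|z|^2-a_r(z)+\langle\Sh_1z,z\rangle$ satisfies
\[
\mathcal E'=2\langle Y_1,z'\rangle+2\kappa\tau^2\psi^2|z|^2-\dot a_r(z).
\]
We use this identity for the term $-2\tau\psi z'$ of $Y_2$, and integrate $z''$ by parts for the other two terms. Since $\Sh_2$ is skew-symmetric and commutes with $\mathcal L_r$, we find
\begin{align*}
\int_0^{r_0}\langle Y_1,Y_2\rangle\,dr={}&\tau\mathcal E(0)+\langle z'(0),2\kappa\tau z(0)-\Sh_2z(0)\rangle+\int_0^{r_0}\langle\Sh_1z,\Sh_2z\rangle\,dr\\
&+\tau\int_0^{r_0}\psi\Big(3\kappa|z'|^2+\kappa\tau^2\psi^2|z|^2+\kappa a_r(z)-\dot a_r(z)\\
&\hspace{35mm}-\kappa\langle\Sh_1z,z\rangle+2\kappa^2\langle z',z\rangle\Big)dr.
\end{align*}
By \eqref{eq:S}, $4\langle\Sh_1z,\Sh_2z\rangle=|\Sh z|^2-|\Sh^*z|^2\geq-\lambda^3|z|^2$. So, for $K_1$ large, the two integrals on the right add up to at least $\frac\tau2\int\mathcal Q\,dr$. The boundary terms add up to at least
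\[
\big(\tau^3-2\tau\lambda^2-\tau^{-1}(\kappa\tau+\lambda^2)^2\big)|z(0)|^2-\tau a_0(z(0))\geq\frac{\tau^3}2|z(0)|^2-\tau a_0(z(0)).
\]
Finally, $\langle Y_1,Y_2\rangle\leq\frac14|Y_1+Y_2|^2$, and the error in \eqref{eq:split} is absorbed by $\frac\tau4\int\mathcal Q\,dr$ when $K_1$ is large.
\end{proof}

We apply the lemma to a weighted shift. For $l\geq0$, set
\[
\alpha_l^2=\lambda^3\min(l+1,4\lambda),\qquad(\Sh x)_l=\alpha_lx_{l+1},\qquad c_0=1,\quad c_{l+1}=c_l/\alpha_l.
\]
With $\alpha_{-1}=0$, we have $|\Sh^*x|^2-|\Sh x|^2=\sum_l(\alpha_l^2-\alpha_{l-1}^2)x_l^2$, so \eqref{eq:S} holds. Moreover,
\begin{equation}\label{eq:cl}
c_l(2\lambda^2)^l=\prod_{i=1}^l\max(4\lambda/i,1)^{1/2}\leq e^{2\lambda}.
\end{equation}
For $u\in\PP_\lambda$, the quantity $\|u\|_*^2:=\sum_lc_l^2\|\A^lu\|^2$ is therefore finite, and $\|u\|\leq\|u\|_*$.

\begin{proposition}\label{prop:local}
Let $k_*$, $s_0$, $M$ and $\rho>0$ be given. There exists $C$ such that, for $b=B_{j,k}(t,\cdot)$ with $k\leq k_*$, for $|s|\leq s_0$, $u\in\PP_\lambda$ and $\omega\subset\Omega$ with $|\omega|\geq\rho$,
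\[
\Big(\sum_{l\geq0}c_l^2\|b(\A):\cos(s\sqrt\A)\A^lu\|^2\Big)^{1/2}\leq e^{C\lambda}\|b(\A):u\|_{L^1(\omega)}+C\lambda^{-M}\|u\|_*.
\]
\end{proposition}

\begin{proof}
The function $f=b(\A):u$ has the form $\sum_{\gamma_p\leq\lambda^2}a_p\cdot\phi_p$, with $|a_p|\leq C\lambda^{2k_*}\|u\|$. Set
\[
f_l=b(\A):\cos(s\sqrt\A)\A^lu=\sum_p\gamma_p^l\cos(s\sqrt{\gamma_p})\,a_p\cdot\phi_p,\qquad W=(c_l\Delta f_l)_{l\geq0}.
\]
By \eqref{eq:cl} and \eqref{eq:helm}, $W\in C^\infty(\overline\Omega;\ell^2)$ and $(\Delta+\Sh)W=0$. Each $f_l$ vanishes on $\partial\Omega$, so $\|f_l\|\leq C\|\Delta f_l\|$. It is thus enough to bound $\|W\|$.

Lemma \ref{lem:trace}, applied to $\A^{i+l}\cos(s\sqrt\A)u$ for $i\leq k_*$ with the exponent $M+2k_*$, gives
\[
\|\nabla_{\partial\Omega}W\|_{L^2(\partial\Omega)}^2\leq K_0^2\lambda^2\|W\|_{L^2(\partial\Omega)}^2+C\lambda^{-2M}\|u\|_*^2.
\]
Take $\tau=\max(K_1,2K_0)\lambda$ and apply Lemma \ref{lem:carleman} to $\zeta(r)W$, where $\zeta=1$ on $[0,r_0/2]$ and $\zeta=0$ near $r_0$. The first term on the right above is absorbed by the boundary term of that lemma. With $\KK=\{x\in\Omega\ ;\ \operatorname{dist}(x,\partial\Omega)\geq r_0/2\}$, we obtain
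\begin{equation}\label{eq:W}
\|W\|\leq e^{C_\Omega\lambda}\|W\|_{C^1(\KK)}+C\lambda^{-M}\|u\|_*,
\end{equation}
where $C_\Omega$ depends only on $\Omega$.

By \eqref{eq:helm} again, $\Delta f_l=(-1)^l\sum_{i\geq0}\frac{s^{2i}}{(2i)!}\Delta^{l+i+1}f$. Using \eqref{eq:cl} and $s_0^{2i}/(2i)!\leq e^{2s_0\lambda}(4\lambda^2)^{-i}$, we get
\[
\|W\|_{C^1(\KK)}\leq4\lambda^2e^{(2+2s_0)\lambda}\sum_{i\geq0}(2\lambda^2)^{-i}\|\Delta^if\|_{C^1(\KK)}.
\]
We insert this in \eqref{eq:W} and conclude by Lemma \ref{lem:interior} with $L=C_\Omega+2s_0+3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spectral}]
Proposition \ref{prop:global}, applied to each $\A^lu$, gives $\|u\|_*^2\leq C\lambda^{2M_0}\sum_lc_l^2\mathcal J(\A^lu)^2$. By Proposition \ref{prop:local} with $M=M_0+1$,
\[
\|u\|_*\leq e^{C\lambda}\sum_{j=1}^m\sum_{k\leq k_*}\|B_{j,k}(t,\A):u\|_{L^1(\omega_j)}+C\lambda^{-1}\|u\|_*.
\]
For large $\lambda$ the last term is absorbed, and $\|u\|\leq\|u\|_*$ gives the result. Smaller values of $\lambda$ are covered by increasing $C$, since the spaces $\PP_\lambda$ are nested.
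\end{proof}

\subsection{A Lebeau--Robbiano argument at a single time}

We first show that a low-frequency solution can be observed instantaneously at most times.

\begin{proposition}\label{prop:most}
For every $\rho>0$ there exists $C_1$ with the following property. If $\varphi$ solves \eqref{eq:adjoint} with values in $\PP_\lambda$, there is a measurable set $\mathcal X\subset[0,T_0]$ with $|\mathcal X|\leq1/\lambda$ such that, for all $t\in[0,T_0]\setminus\mathcal X$ and all $\omega_j\subset\Omega$ with $|\omega_j|\geq\rho$,
\[
\|\varphi(t)\|\leq e^{C_1\lambda}\sum_{j=1}^m\|B_j(t):\varphi(t)\|_{L^1(\omega_j)}.
\]
\end{proposition}

\begin{proof}
Assume $\varphi\neq0$ and fix a closed ball $\omega_0\subset\Omega$. Divide $[0,T_0]$ into intervals of equal length $\ell\in[\frac12e^{-C'\lambda},e^{-C'\lambda}]$, where $C'$ is large. Let $I=[t_0,t_0+\ell]$ be one of them, and normalize $\|\varphi(t_0)\|=1$. Since $\|\varphi'\|\leq C\lambda^2\|\varphi\|$, we have $\|\varphi\|\leq2$ on $I$.

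By \eqref{eq:derivative}, $\partial_t^k(B_j:\varphi)=B_{j,k}(t,\A):\varphi$. Theorem \ref{th:spectral} therefore provides $j$, $k\leq k_*$ and a function $g$ with $|g|\leq1$ such that
\[
h(t)=\int_{\omega_0}g(x)\,B_j(t):\varphi(t,x)\,dx
\]
satisfies $h^{(k)}(t_0)\geq2\delta$, where $\delta=e^{-C\lambda}$ and $C$ does not depend on $C'$. Since $|h^{(k+1)}|\leq C\lambda^{2k_*+2}$ on $I$, we have $h^{(k)}\geq\delta$ on $I$ if $C'$ is large enough. It follows that
\[
|\{t\in I\ ;\ |h(t)|<\delta\varepsilon^k\}|\leq C\varepsilon\qquad\forall\varepsilon>0.
\]
This is trivial for $k=0$, and for $k\geq1$ it is the sublevel set estimate \cite[Proposition 2.1]{CCW99}. Choose $\varepsilon=\ell/(CT_0\lambda)$, and let $\mathcal X$ be the union of these sets over all the intervals. Then $|\mathcal X|\leq1/\lambda$, and outside $\mathcal X$,
\[
\|\varphi(t)\|\leq e^{C''\lambda}\sum_j\|B_j(t):\varphi(t)\|_{L^\infty(\omega_0)}.
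\]
Apply Lemma \ref{lem:interior} to $f=B_j(t):\varphi(t)$, with $\KK=\omega_0$ and $\omega=\omega_j$. Here $\max|a_p|\leq C\|\varphi(t)\|$, so the remainder is absorbed when $L$ is large.
\end{proof}

As in \cite{LR95}, we now play the growth $e^{C_1\lambda}$ against the dissipation rate $\lambda^2$. Instead of splitting the time interval, we select one time that suits all the dyadic blocks.

\begin{proof}[Proof of Theorem \ref{th:main}]
After Section \ref{sec:nec}, only sufficiency and \eqref{eq:cost} remain. Let $E=E_\rho$ have positive measure. Let $\varphi$ be a solution of \eqref{eq:adjoint} with finitely many modes, and suppose that
\begin{equation}\label{eq:norm}
\int_Eo(t)\,dt\leq\frac{|E|}2,\qquad o(t):=\sum_j\|B_j(t):\varphi(t)\|_{L^1(\OO_j(t))}.
\end{equation}
Then $o\leq1$ on a subset of $E$ of measure at least $|E|/2$.

Set $\lambda_i=2^i\Gamma/|E|$ for $i\geq0$, where $\Gamma\geq T_0$ and $c_D\Gamma^2\geq2q_0T_0^2$. Let $\mathcal X_i$ be the exceptional set given by Proposition \ref{prop:most} for $\Pi_{\lambda_i}\varphi$. Put $C_2=1+|\Omega|^{1/2}\sum_j\max_t|B_j(t)|$ and, for $i\geq1$,
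\[
\varphi_i=(\Pi_{\lambda_i}-\Pi_{\lambda_{i-1}})\varphi,\qquad\mathcal Y_i=\{t\in[0,T_0]\ ;\ 2^{-i}<\|\varphi_i(t)\|\leq C_2e^{C_1\lambda_i}\}.
\]
If $\varphi_i\neq0$, then \eqref{eq:energy} gives $\frac d{dt}\log\|\varphi_i\|\geq c_D\lambda_i^2/8$. Since $i\leq\lambda_i$, it follows that $|\mathcal Y_i|\leq C/\lambda_i$, with $C$ independent of $\Gamma$. The union of all the sets $\mathcal X_i$ and $\mathcal Y_i$ thus has measure at most $C|E|/\Gamma$. We fix $\Gamma$ so that this is less than $|E|/2$, and choose $t\in E$ outside this union with $o(t)\leq1$.

Let $i$ be the largest index such that $\|\varphi_i(t)\|>2^{-i}$, with $i=0$ if there is none. Then $\|\varphi(t)-\Pi_{\lambda_i}\varphi(t)\|\leq1$. Since $t\notin\mathcal X_i$,
\[
\|\Pi_{\lambda_i}\varphi(t)\|\leq e^{C_1\lambda_i}\big(o(t)+C_2-1\big)\leq C_2e^{C_1\lambda_i}.
\]
If $i\geq1$, this would put $t$ in $\mathcal Y_i$. So $i=0$, and \eqref{eq:energy} gives
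\[
\|\varphi(0)\|\leq e^{q_0T_0}\|\varphi(t)\|\leq e^{q_0T_0}\big(1+C_2e^{C_1\Gamma/|E|}\big).
\]
Removing the normalization \eqref{eq:norm} by homogeneity, we have proved that
\[
\|\varphi(0)\|\leq Ce^{C/|E|}\sum_{j=1}^m\|B_j:\varphi\|_{L^1(\OO_j)}
\]
for every solution with finitely many modes.

Given $y_0$, the linear form $(B_j:\varphi)_j\mapsto-\langle y_0,\varphi(0)\rangle$ is therefore well defined on a subspace of $\prod_jL^1(\OO_j)$, with norm at most $Ce^{C/|E|}\|y_0\|$. By the Hahn--Banach theorem, it is represented by functions $v_j$ satisfying \eqref{eq:cost}. By \eqref{eq:duality}, the corresponding state $y(T)$ is orthogonal to every $\PP_\lambda$. Hence $y(T)=0$.
\end{proof}

\subsection{The lower bound on the cost}\label{sec:lower}

We adapt the classical argument for the heat equation, which uses the Gaussian smallness of a solution started away from the control set, see \cite{Mil04}.

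\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $h\in C_c^\infty(\mathcal B;\R^n)\setminus\{0\}$. Choose $\delta>0$ and $\zeta\in C_c^\infty(\mathcal B)$ with $\zeta=1$ within distance $\delta$ of $\operatorname{supp}h$. Let $\Psi$ solve
\[
\partial_t\Psi=-D^\top\Delta\Psi+Q^\top\Psi\ \text{ in }(0,T)\times\R^N,\qquad\Psi(T)=h.
\]
Set $\varrho(x)=\min(\operatorname{dist}(x,\operatorname{supp}h),\delta)$. By \eqref{eq:D}, the energy estimate with weight $e^{2\beta\varrho}$ gives
\[
\|e^{\beta\varrho}\partial^\alpha_x\Psi(t)\|_{L^2(\R^N)}\leq e^{C(1+\beta^2)T}\|\partial^\alpha h\|\qquad\forall\beta\geq0.
\]
With $\beta=\delta/(2CT)$, each space derivative of $\Psi$ is $O(e^{-c/T})$ in $L^2(\operatorname{supp}\nabla\zeta)$.

Apply $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$ to each component of $\zeta\Psi$. The rows of $\widetilde\varphi=\nabla^\perp(\zeta\Psi)$ are divergence-free and compactly supported in $\mathcal B$, so $\A\widetilde\varphi=-\Delta\widetilde\varphi$. Hence $\widetilde\varphi$ solves \eqref{eq:adjoint} up to a source of size $O(e^{-c/T})$.

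Let $y_0=\nabla^\perp h$, which is nonzero, and let $\varphi$ be the exact solution of \eqref{eq:adjoint} with $\varphi(T)=y_0$. Then $\sup_t\|\varphi-\widetilde\varphi\|\leq Ce^{-c/T}$, and $\|\widetilde\varphi(0)-y_0\|\leq CT$. Since $\widetilde\varphi$ vanishes on the sets $\OO_j$, identity \eqref{eq:duality} shows that, for small $T$, any controls steering $y_0$ to $0$ satisfy
\[
\tfrac12\|y_0\|^2\leq|\langle y_0,\varphi(0)\rangle|\leq Ce^{-c/T}\sum_j\|v_j\|_{L^2(\OO_j)}.\qedhere
\]
\end{proof}

\end{document}
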